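# The Exact Complexity of Nesterov's Momentum with Mini-Batch SVRG

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast accelerated gradient descent can be when its gradient is replaced by a mini-batch SVRG estimator and no correction term is added. For $n$ components, condition number $\kappa\ge n$ and batch size $b$, the best constant-parameter method with one momentum vector needs
$$\Theta\big(b\sqrt\kappa+\min\{\kappa,\ b^{1/4}\sqrt{n\kappa}\}\big)$$
gradient evaluations per constant-factor reduction of the error. In particular, for $b=1$ the inner iteration of Nitanda's AMSVRG attains the optimal complexity $\sqrt{n\kappa}$ without negative momentum. The classical two-parameter form of Nesterov's method cannot do so: its complexity at the best batch size is $\Theta(\min\{\kappa,n^{2/3}\sqrt\kappa\})$. A second momentum vector removes the factor $b^{1/4}$. The lower bounds hold for every choice of snapshot points. We also prove an accelerated bound for non-strongly convex problems.

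## 1 Introduction

Our subject is the finite-sum problem
$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad n\ge2,$$
where $f$ has a minimizer $x_*$. Complexity means the number of component gradient evaluations.

**Assumption 1.** Every $f_i$ is convex and has an $L$-Lipschitz gradient.

For linear convergence we add a second assumption and write $\kappa=L/\mu$.

**Assumption 2.** The average $f$ is $\mu$-strongly convex.

The most direct way to combine acceleration with variance reduction is to feed the SVRG estimator [3] to Nesterov's method. Nitanda did this in Acc-Prox-SVRG [2], and then in AMSVRG [1], which uses the linear coupling of [4]. Both methods have complexity $\tilde O(n+\min\{\kappa,n\sqrt\kappa\})$. This equals the better of SVRG and accelerated gradient descent (AGD), so the two gains do not compound.

For $\kappa\ge n$ the optimal complexity is $\sqrt{n\kappa}\log(1/\epsilon)$ [7, 8]. Katyusha [6] attains it, with a linear speed-up for batch sizes up to $\sqrt n$. It does so by pulling every iterate toward the SVRG snapshot. This *negative momentum* was introduced on the ground that Nesterov's momentum alone does not suffice. The later methods [9–12] also build the snapshot into the momentum.

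Driggs, Ehrhardt and Schönlieb [13] and Joulani et al. [14] obtained acceleration without negative momentum, but not the optimal dependence on $n$. The step size in [13] leads to a term $n\sqrt{\kappa/b}$, and so to $n^{2/3}\sqrt\kappa$ at the best batch size. These results leave open what the direct combination can achieve.

We answer this question up to constant factors, for every batch size. The results are collected in Table 1.

* **The direct combination is optimal for $b=1$.** It suffices to retune the inner iteration of AMSVRG, use an averaged snapshot, and keep the momentum when the snapshot changes.
* **With one momentum vector, mini-batching has a price.** For $\kappa\ge n^{4/3}$ and $b\le n^{2/3}$, the best possible reduction in the number of iterations is of order $b^{3/4}$.
* **The classical form of Nesterov's method is suboptimal.** The term $n\sqrt{\kappa/b}$ is tight for it. Heavy-ball momentum cannot improve on $\min\{\kappa,n\sqrt\kappa\}$.
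* **Two momentum vectors give a linear speed-up**, with an update that sees the snapshot only through the gradient estimator.

Several ingredients have precedents. Paying for variance with a Bregman divergence comes from [6], and [13, 14] do this with consecutive iterates. Our averaged form of AGD is close to the recursion of ANITA [12], with the random snapshot update replaced by its mean. A resemblance between negative momentum and Nesterov's momentum was noted in [15]. For streaming least squares, [16, 17] showed that a third parameter can give acceleration where classical momentum does not.

Sections 2 and 3 prepare the facts we need about AGD and SVRG. Section 4 presents the algorithm, a key lemma for one stage, and the upper bounds. Section 5 proves the lower bounds. Three computational lemmas are proved in the Supplementary Materials.

## 2 Accelerated Gradient Descent

Let $v_k$ be an estimate of $\nabla f(x_k)$. In the Euclidean norm, the inner iteration of AMSVRG is the linear coupling
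$$x_k=(1-\tau_{k-1})y_{k-1}+\tau_{k-1}z_{k-1},\qquad y_k=x_k-\eta v_k,\qquad z_k=z_{k-1}-\alpha_kv_k. \tag{1}$$
With constant parameters and $z_0=y_0$, eliminating $y$ and $z$ gives
$$x_{k+1}=x_k+\beta(x_k-x_{k-1})-\xi v_k-\psi(v_k-v_{k-1}),\qquad x_0=x_1,\quad v_0=0, \tag{2}$$
where $\beta=1-\tau$, $\xi=\alpha\tau$ and $\psi=\beta\eta$.

We call (2), with arbitrary real $\beta,\xi,\psi$, a *one-momentum method*. The *classical Nesterov method* [5] is the case $\psi=\beta\xi$ with $\beta\in[0,1]$, which corresponds to the tie $\alpha\tau=\eta$. The *heavy-ball method* is the case $\psi=0$.

Our analysis uses different variables. Fix $\gamma,\phi\in(0,1]$, $\nu\in[0,1)$ and $\theta_k\in(0,\frac12]$. Given $y_0$ and $u_1$, put $w_1=y_0$ and iterate
$$\begin{aligned}
x_k&=(1-\theta_k)\big((1-\phi)y_{k-1}+\phi w_k\big)+\theta_ku_k,\\
y_k&=x_k-\eta v_k, & u_k^+&=u_k-(\eta/\theta_k)v_k,\\
w_{k+1}&=(1-\gamma)w_k+\gamma y_k, & u_{k+1}&=(1-\nu)u_k^++\nu y_k.
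\end{aligned}\tag{3}$$
For $\phi<1$ this recursion carries one more vector than (1), and we call it a *two-momentum method*. For $\phi=1$ it is a reparametrization of (1).

**Lemma 1.** Let $\phi=1$. Then (3) generates the same $x_k,y_k$ as (1) in the following cases.

(a) If $\nu=0$, take $z_0=u_1$, $\alpha_k=\eta/\theta_k$, $\tau_0=\theta_1$ and $1-\tau_k=\frac{(1-\theta_{k+1})(1-\gamma\theta_k)}{1-\theta_k}$.

(b) If $\theta_k=\theta$ and $u_1=y_0$, take $z_0=y_0$, $\tau=\gamma\theta+\nu(1-\theta)$ and $\alpha=\gamma\eta/\tau$.

Thus, when $\alpha\tau=\gamma\eta$, linear coupling implicitly maintains an average of about $1/\gamma$ past iterates. The classical tie shortens this memory to a single step.

## 3 Stochastic Variance Reduction Gradient

Given a snapshot $\tilde x$, the mini-batch SVRG estimator is
$$v_k=\frac1b\sum_{i\in I_k}\big(\nabla f_i(x_k)-\nabla f_i(\tilde x)\big)+\nabla f(\tilde x), \tag{4}$$
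where the $I_k$ are independent uniform $b$-element subsets of $\{1,\dots,n\}$. It is unbiased. The mean of such a sample has variance equal to the population variance times
$$\delta=\frac{n-b}{b(n-1)}\le\frac1b$$
(see [1, Lemma A]).

Write $G(x)=(\nabla f_1(x),\dots,\nabla f_n(x))$, with norm $\|G\|_n^2=\frac1n\sum_i\|G_i\|^2$. Conditionally on the past,
$$\mathbb E\|v_k-\nabla f(x_k)\|^2\le\tfrac1b\|G(x_k)-G(\tilde x)\|_n^2. \tag{5}$$
Let $D(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. Applying [5, Theorem 2.1.5] to each $f_i$ and averaging gives
$$\|G(y)-G(x)\|_n^2\le2L\,D(y,x). \tag{6}$$

## 4 Algorithms

The method is given in Figure 1. Its snapshot is the average of the last $\ell$ iterates of a stage, which ranges from the last iterate ($\ell=1$) to the stage average ($\ell=m$).

> **Algorithm 1** $(y_0,\ u_1,\ b,\ m,\ \ell,\ \eta,\ \phi,\ \nu,\ (\theta_k))$, with integers $1\le\ell\le m$
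>
> $\gamma\leftarrow1/\ell,\quad w_1\leftarrow y_0,\quad\tilde x_0\leftarrow y_0$
>
> **for** $s=0,1,\dots$
>
> $\qquad$ compute $\nabla f(\tilde x_s)$
>
> $\qquad$ **for** $k\in J_s=\{sm+1,\dots,sm+m\}$: perform (3), with $v_k$ from (4) and $\tilde x=\tilde x_s$
>
> $\qquad\tilde x_{s+1}\leftarrow$ the average of $y_{sm+m-\ell+1},\dots,y_{sm+m}$

*Figure 1: SVRG with uninterrupted momentum. In the cases of Lemma 1, the inner step is (1).*

### 4.1 Convergence analysis of a single stage

We have $w_k=\sum_{j=0}^{k-1}\pi_{kj}y_j$, where $\pi_{k0}=(1-\gamma)^{k-1}$ and $\pi_{kj}=\gamma(1-\gamma)^{k-1-j}$ for $j\ge1$. Here $0^0=1$, and the weights sum to one. Define
$$g_k=f(y_k)-f(x_*),\qquad\Delta_k=\sum_j\pi_{kj}g_j,\qquad S_k=\sum_j\pi_{kj}D(y_j,x_k),$$
$$R_k=2LS_k+L^2\|y_k-x_k\|^2.$$
The quantity $R_k$ measures slack that a deterministic analysis would discard. The key lemma shows that it controls the variance of the whole stage.

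**Lemma 2.** Under Assumption 1, for every stage and every realization of the mini-batches,
$$\sum_{k\in J_s}\|G(x_k)-G(\tilde x_s)\|_n^2\le51\Big(\frac m\ell\Big)^2\sum_{k\in J_s}R_k.$$

It is used together with a one-step inequality. For $k\in J_s$ put
$$N_k=\frac\eta b\|G(x_k)-G(\tilde x_s)\|_n^2,\qquad B_k=\frac{\phi R_k}{4L}.$$

**Lemma 3.** Under Assumption 1, if $\eta L\le\frac12$, then
$$\mathbb E\Big[g_k+\frac{\theta_k^2}{2\eta}\|u_k^+-x_*\|^2\Big]\le\mathbb E\Big[(1-\theta_k)\big((1-\phi)g_{k-1}+\phi\Delta_k\big)+\frac{\theta_k^2}{2\eta}\|u_k-x_*\|^2+N_k-B_k\Big].$$

*Proof of Lemma 2.* Let $\bar G_k=\sum_j\pi_{kj}G(y_j)$ and $\mathcal R=\sum_{k\in J_s}R_k$. By Jensen's inequality and (6),
$$\|G(x_k)-\bar G_k\|_n^2\le2LS_k\le R_k.$$
Therefore $\|G(y_k)-\bar G_k\|_n\le L\|y_k-x_k\|+\sqrt{2LS_k}\le\sqrt{2R_k}$. Since $\bar G_{k+1}-\bar G_k=\gamma(G(y_k)-\bar G_k)$, the Cauchy–Schwarz inequality gives
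$$\|\bar G_k-\bar G_{k'}\|_n\le\gamma\sqrt{2m\mathcal R}\qquad(k,k'\in J_s).$$

Choose $k'$ among the first $\ell$ indices of $J_s$ so that $R_{k'}\le\gamma\mathcal R$. Recall that $(1-1/\ell)^{\ell-1}\ge1/\mathrm e$.

If $s\ge1$, each $y_j$ averaged in $\tilde x_s$ has $k'-1-j\le2\ell-2$, so $\pi_{k'j}\ge\mathrm e^{-2}/\ell$. If $s=0$, then $\pi_{k'0}\ge1/\mathrm e$. The function $D(\cdot,x_{k'})$ is convex and nonnegative, so in both cases $D(\tilde x_s,x_{k'})\le\mathrm e^2S_{k'}$. By (6),
$$\|G(x_{k'})-G(\tilde x_s)\|_n\le\mathrm e\sqrt{R_{k'}}.$$

The triangle inequality through $\bar G_k$, $\bar G_{k'}$ and $G(x_{k'})$ now yields
$$\|G(x_k)-G(\tilde x_s)\|_n\le\sqrt{R_k}+\gamma\sqrt{2m\mathcal R}+(1+\mathrm e)\sqrt{\gamma\mathcal R}.$$
Squaring and summing over $J_s$ gives at most $3(1+2\gamma^2m^2+14\gamma m)\mathcal R$. Since $\gamma m\ge1$, this is at most $51\gamma^2m^2\mathcal R$. ∎

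We will impose the step-size condition
$$\eta L\le\min\Big\{\frac12,\ \frac{\phi\,b\,\ell^2}{500\,m^2}\Big\}. \tag{7}$$
By Lemma 2, it implies
$$\sum_{k\in J_s}N_k\le\frac12\sum_{k\in J_s}B_k. \tag{8}$$
Hence a weighted sum of $N_k-B_k$ over a stage is nonpositive whenever the weights are positive and vary by at most a factor of two.

### 4.2 Multi-Stage Scheme

We begin with general convex problems.

**Theorem 1.** Suppose Assumption 1 and (7) hold. Let $\phi=1$, $\nu=0$ and $\theta_k=2\ell/(k+4m)$. Then Algorithm 1 is the linear coupling (1), and
$$\mathbb E f(\tilde x_s)-f(x_*)\le\frac{\mathrm e\,\big(16m^2g_0+2\ell\|z_0-x_*\|^2/\eta\big)}{(sm+4m)^2}.$$

*Proof.* By Lemma 1(a), $z_k=u_k^+=u_{k+1}$. Put $t=k+4m$, so that $\gamma\theta_k=2/t$. Multiply Lemma 3 by $\gamma t^2$. Using $\Delta_{k+1}=(1-\gamma)\Delta_k+\gamma g_k$ and $t(t-2)\le(t-1)^2$, we obtain
$$\mathbb E\Big[t^2\Delta_{k+1}+\frac{2\ell}\eta\|z_k-x_*\|^2\Big]\le\mathbb E\Big[(t-1)^2\Delta_k+\frac{2\ell}\eta\|z_{k-1}-x_*\|^2+\gamma t^2(N_k-B_k)\Big].$$
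Within a stage, $t^2$ varies by a factor of at most $25/16$. Sum over $k\le sm$ and discard the last terms by (8).

Finally, each $y_j$ averaged in $\tilde x_s$ has $\pi_{sm+1,j}\ge1/(\mathrm e\ell)$. Hence
$$f(\tilde x_s)-f(x_*)\le\mathrm e\,\Delta_{sm+1}, \tag{9}$$
and the claim follows. ∎

Our main choice of parameters is
$$m=\lceil n/b\rceil,\qquad\ell=\lceil m/\sqrt b\,\rceil,\qquad\phi=1,\qquad\eta=\frac1{500L}. \tag{10}$$
It satisfies (7). An iteration costs $O(b)$ evaluations on average, and $b\sqrt\ell=O(b+b^{1/4}\sqrt n)$.

To make the dependence on the initial gap logarithmic, we use the device of [1, Algorithm 3]. Suppose $\|z_0-x_*\|\le r_0$, and let $\epsilon_j=2^{-j}Lr_0^2/2$. Run the method for $j=1,2,\dots$ with the same $z_0$, taking $y_0$ to be the previous output (initially $z_0$). Stop run $j$ at the first stage end after $14m+4r_0\sqrt{\ell/(\eta\epsilon_j)}$ iterations.

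By Theorem 1 and induction, the expected gap after run $j$ is at most $\epsilon_j$. For $\epsilon\le Lr_0^2/2$, the overall complexity is therefore
$$O\Big(n\log\frac{Lr_0^2}\epsilon+\big(b+b^{1/4}\sqrt n\big)\sqrt{\frac{Lr_0^2}\epsilon}\Big).$$
For $b=1$, this replaces the term $\min\{L/\epsilon,\,n\sqrt{L/\epsilon}\}$ of [1] by $\sqrt{nL/\epsilon}$.

We turn to strongly convex problems. Assume $h:=\phi\ell\ge1$, and set
$$\rho=\min\Big\{\frac14\sqrt{\frac{\eta\mu}h},\ \frac1{8m}\Big\},\qquad\theta_k=\theta=4\rho h,\qquad\nu=\rho,\qquad u_1=y_0. \tag{11}$$

**Theorem 2.** Suppose Assumptions 1 and 2 hold, and use (11).

(a) If (7) holds, then $\mathbb Ef(\tilde x_s)-f(x_*)\le22(1-\rho)^{sm}g_0$.

(b) If $\ell=\phi=1$ and $\eta L=\min\{1,\,b^2/\kappa,\,b/m\}/40000$, then $\mathbb Ef(\tilde x_s)-f(x_*)\le22(1-\rho m/4)^sg_0$.

In both cases $\mathbb E\|x_k-x_*\|^2=O(\mathrm e^{-\rho k/4})$ as $k\to\infty$.

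*Proof.* Note that $\theta\le\frac12$ and $\rho\le\gamma/8$. Define
$$\Phi_k=c_1g_{k-1}+c_2\Delta_k+\frac{\theta^2}{2\eta}\|u_k-x_*\|^2,\qquad c_1=(1-\theta)(1-\phi),\quad c_2=\frac{(1-\theta)\phi}{\gamma-\rho}.$$
We have $\|y_k-x_*\|^2\le2g_k/\mu$ and $\rho\theta\le\eta\mu/4$. By convexity of the squared norm,
$$\frac{\theta^2}{2\eta}\|u_{k+1}-x_*\|^2\le(1-\rho)\frac{\theta^2}{2\eta}\|u_k^+-x_*\|^2+\frac\theta4g_k.$$
Also,
$$c_1+c_2\gamma=(1-\theta)\Big(1+\frac{\phi\rho}{\gamma-\rho}\Big)\le1-\theta+2\rho h=1-\frac\theta2,$$
and $\theta/4\ge\rho$. Consequently
$$\Phi_{k+1}\le(1-\rho)\Big(g_k+\frac{\theta^2}{2\eta}\|u_k^+-x_*\|^2\Big)+c_2(1-\gamma)\Delta_k.$$
Apply Lemma 3 and the identity $(1-\theta)\phi+c_2(1-\gamma)=c_2(1-\rho)$ to get
$$\mathbb E\Phi_{k+1}\le(1-\rho)\,\mathbb E[\Phi_k+N_k-B_k]. \tag{12}$$
Write $Q_s=\mathbb E\Phi_{sm+1}$.

(a) Unroll (12) over $J_s$. The weights lie in $[\frac78,1]$, so (8) gives
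$$Q_{s+1}\le(1-\rho)^mQ_s-\frac34\sum_{k\in J_s}\mathbb EN_k.$$
This proves the contraction of $Q_s$. It also gives $\sum_{k\in J_s}\mathbb EN_k\le\frac43Q_s$, so (12) implies $\mathbb E\Phi_k\le3Q_s$ for all $k\in J_s$.

(b) Here $\tilde x_s=y_{sm}$, $S_k=D(y_{k-1},x_k)$ and $g_{k-1}=\Delta_k\le2\Phi_k$. The triangle inequality through $G(y_{k-1})$ and $G(x_*)$, together with (6), gives
$$N_k\le\frac{3\eta}b\big(R_k+2Lg_{k-1}+2Lg_{sm}\big).$$
The choice of $\eta$ ensures $3\eta/b\le1/(4L)$ and $48\eta L/b\le\rho$. Thus (12) implies
$$\mathbb E\Phi_{k+1}\le\Big(1-\frac{3\rho}4\Big)\mathbb E\Phi_k+\frac\rho4Q_s.$$
It follows that $\mathbb E\Phi_k\le Q_s$ on $J_s$, and that
$$Q_{s+1}\le\Big(\frac13+\frac23\Big(1-\frac{3\rho}4\Big)^m\Big)Q_s\le\Big(1-\frac{\rho m}4\Big)Q_s.$$

In both cases, $h/2\le c_2\le2h$ and $\theta^2/(\eta\mu)\le h$. Hence $Q_0\le4hg_0$, and (9) gives $\mathbb Ef(\tilde x_s)-f(x_*)\le2\mathrm eQ_s/h$. The two bounds follow because $8\mathrm e<22$.

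For the last statement, $x_k$ is a convex combination of $u_k$, $w_k$ and, if $\phi<1$, $y_{k-1}$. Since $f(w_k)-f(x_*)\le\Delta_k$, the squared distance of each of these points from $x_*$ is at most a fixed multiple of $\Phi_k$. ∎

**Corollary 1.** Let $m=\lceil n/b\rceil$. The expected gap falls below $\epsilon\le g_0/2$ after $O(W\log(g_0/\epsilon))$ evaluations, in each of the following cases.

(i) $W=n+b\sqrt\kappa+b^{1/4}\sqrt{n\kappa}$, for the linear coupling (1).

(ii) $W=n+b\sqrt\kappa+\min\{\kappa,\,n\sqrt{\kappa/b}\}$, for the classical Nesterov method.

(iii) $W=n+b\sqrt\kappa+\sqrt{n\kappa}$, with two momentum vectors.

*Proof.* By Theorem 2 we may take $W=O(b/\rho)=O\big(n+b\sqrt{h/(\eta\mu)}\big)$.

For (i), use (10) and Lemma 1(b).

For (ii), take $\ell=\phi=1$, so that $\alpha\tau=\eta$. Part (a) with $\eta L=\min\{1,b/m^2\}/500$ gives $n+b\sqrt\kappa+n\sqrt{\kappa/b}$. Part (b) gives $n+b\sqrt\kappa+\kappa+\sqrt{n\kappa}$, and $\sqrt{n\kappa}\le n+\kappa$.

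For (iii), use part (a) with $\ell=m$, $\phi=\max\{1/b,1/m\}$ and $\eta=1/(500L)$. Then $h=\max\{m/b,1\}$. ∎

The two branches of (ii) recover the rates of [1, 2] and [13] in the present setting. We include them because the next section shows that they are tight. The weight $\phi\approx1/b$ in (iii) is borrowed from mini-batch Katyusha [6].

*Table 1: Complexity per constant-factor reduction of the error, for $\kappa\ge n$.*

| Momentum used with SVRG | Batch size $b$ | Best batch size |
|---|---|---|
| Heavy ball | $\Omega\big(b\sqrt\kappa+\min\{\kappa,n\sqrt\kappa\}\big)$ | $\Omega(\min\{\kappa,n\sqrt\kappa\})$ |
| Classical Nesterov | $\Theta\big(b\sqrt\kappa+\min\{\kappa,n\sqrt{\kappa/b}\}\big)$ | $\Theta(\min\{\kappa,n^{2/3}\sqrt\kappa\})$ |
| Best one-momentum method (linear coupling) | $\Theta\big(b\sqrt\kappa+\min\{\kappa,b^{1/4}\sqrt{n\kappa}\}\big)$ | $\Theta(\sqrt{n\kappa})$ |
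| Two momentum vectors | $O\big(b\sqrt\kappa+\sqrt{n\kappa}\big)$ | $O(\sqrt{n\kappa})$ |

## 5 Lower Bounds

Consider (2) with the estimator (4). The snapshot is refreshed either every $m$ iterations, or independently at each iteration with probability $1/m$, as in [18]. The new snapshot may be any function of the problem and of the past mini-batches and refresh times.

We say that such a method has *rate* $\rho\in(0,1)$ if
$$\mathbb E\|x_k-x_*\|^2=O\big((1-\rho)^{2k}\big)$$
for every starting point and every problem satisfying Assumptions 1 and 2. The implied constant may depend on everything except $k$. The *cost* of the method is $(b+n/m)/\rho$. Up to a constant, this is the number of evaluations per constant-factor reduction of the error.

**Theorem 3.** Let $\kappa\ge n$ and $1\le b\le n$. Take the infimum of the cost over the parameters, $m$, and the snapshot rule. With absolute constants, it is

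(i) $\Theta\big(b\sqrt\kappa+\min\{\kappa,\,b^{1/4}\sqrt{n\kappa}\}\big)$ for one-momentum methods;

(ii) $\Theta\big(b\sqrt\kappa+\min\{\kappa,\,n\sqrt{\kappa/b}\}\big)$ for the classical Nesterov method;

(iii) $\Omega\big(b\sqrt\kappa+\min\{\kappa,\,n\sqrt\kappa\}\big)$ for the heavy-ball method.

A single problem in $\mathbb R^{n+1}$ gives all three lower bounds:
$$f_i(x)=\frac\mu2\big(x^{(0)}\big)^2+\frac L2\sum_{j=i}^n\big(x^{(j)}\big)^2,\qquad x_1=(1,\dots,1). \tag{13}$$
The Hessian of $f$ has eigenvalues $\mu$ and $jL/n$ for $1\le j\le n$. Both assumptions hold because $\kappa\ge n$.

We first remove a degenerate case. If $\psi=\beta(\xi+\psi)$, then (2) reduces by induction to $x_{k+1}=x_k-(\xi+\psi)v_k$. We then replace the parameters by $(0,\xi+\psi,0)$, which generate the same iterates and belong to all three families. So we may assume that
$$\psi\ne\beta(\xi+\psi)\qquad\text{or}\qquad\beta=\psi=0. \tag{14}$$

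**Lemma 4.** Suppose a method satisfying (14) has rate $\rho$. Put $a=L\xi$, $M=\min\{m,n/b\}$ and $C=2\cdot10^6$.

(a) We have $\kappa\rho^2\le a\le4$ and $L\psi\le4$.

(b) If $b\le n/2$ and $\max\{L\psi,a/b\}\le t\le4$, then
$$\kappa\rho\le Cb\qquad\text{or}\qquad a\le C\sqrt{bt}/M.$$

For comparison, when $\phi=1$, $t=\eta L$ and $a=t/\ell$, the second bound in (7) reads $a\le\sqrt{bt/500}/m$. The sufficient and necessary conditions therefore have the same form.

The proof finds a coordinate that oscillates faster than the snapshot is refreshed and is only weakly damped. It uses the following fact about oscillations.

**Lemma 5.** Let $\zeta=r\mathrm e^{\mathrm i\omega}$ with $0<r\le1$, and let $q$ be a positive integer with $q\omega\in[1,2]$. If $X_k=\mathrm{Re}(A\zeta^{k-1})$, then
$$(X_{k+q}-X_k)^2+(X_{k+2q}-X_{k+q})^2\ge0.3\,|A|^2r^{2(k-1+q)}.$$

*Proof of Lemma 4.* We treat one coordinate at a time and drop its superscript. On a coordinate with eigenvalue $\lambda$ we have $v_k=\lambda x_k+e_k$, where the noise $e_k$ has conditional mean zero. The characteristic polynomial of (2) is
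$$P_\lambda(z)=(z-1)(z-\beta)+\lambda\big((\xi+\psi)z-\psi\big)=z^2-(2-\Gamma_\lambda-\Omega_\lambda)z+1-\Gamma_\lambda,$$
where $\Omega_\lambda=\lambda\xi$ and $\Gamma_\lambda=1-\beta+\lambda\psi$.

*Step 1: the noiseless coordinates.* Coordinates $0$ and $n$ have $e_k=0$, with $\lambda=\mu$ and $\lambda=L$ respectively. Let $r_1,r_2$ be the roots of $P_\lambda$.

Suppose the roots are distinct and $r_2$ does not appear in the solution. Then $r_1=x_2/x_1=1-\lambda(\xi+\psi)$, so $r_2=\beta$. The equation $P_\lambda(\beta)=0$ and (14) then force $r_2=0$. Thus every nonzero root appears in the solution, and $|r_1|,|r_2|\le1-\rho$.

It follows that
$$\Omega_\lambda=|1-r_1||1-r_2|\in[\rho^2,4],\qquad\Gamma_\lambda=1-r_1r_2\in(0,2).$$
Since $(L-\mu)\psi=\Gamma_L-\Gamma_\mu$ and $\kappa\ge2$, this proves (a). Moreover,
$$\Gamma_\mu\le|1-r_1|+|1-r_2|\le\frac{2\Omega_\mu}\rho=\frac{2a}{\kappa\rho}. \tag{15}$$

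*Step 2: a weakly damped coordinate.* Suppose both alternatives in (b) fail. Put $c=2/C=10^{-6}$ and $p_0=ca/(bt)\le c$. Then
$$np_0>\frac{2n}{M\sqrt{bt}}\ge1,$$
so $p=\lfloor np_0\rfloor/n$ lies in $[p_0/2,p_0]$. Take the coordinate with $\lambda=pL$, and write $\Gamma=\Gamma_\lambda$ and $\Omega=\Omega_\lambda=pa$.

The number $\Gamma$ is positive because it lies between $\Gamma_\mu$ and $\Gamma_L$. By (15),
$$\Gamma\le\Gamma_\mu+pt\le\frac{2ca}b,\qquad\frac{ca^2}{2bt}\le\Omega\le4c. \tag{16}$$
Hence $\Gamma\le8c$, $\Gamma^2\le32c\,\Omega$ and $m^2\Omega\ge2/c$.

These bounds show that the roots are complex, $\zeta=r\mathrm e^{\mathrm i\omega}$ and $\bar\zeta$, with
$$r^2=1-\Gamma,\qquad r^2\sin^2\omega=\Omega-\frac{(\Gamma+\Omega)^2}4\ge\frac\Omega2,\qquad r\cos\omega\ge1-6c.$$
So we may take $\sqrt{\Omega/2}\le\omega\le1$. Let $q=\lceil1/\omega\rceil\le3/\sqrt\Omega$. Then
$$q\omega\in[1,2],\qquad q\Gamma\le\frac1{50},\qquad m\ge4q. \tag{17}$$

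*Step 3: the response to noise.* By linearity,
$$x_k=d_k+\sum_{j<k}H_{k-j}e_j.$$
Here $d_k=\mathrm{Re}(A'\zeta^{k-1})$ is the noiseless solution, and $A'\ne0$ because $d_1=1$. The coefficients $H_k$ satisfy
$$\sum_{k\ge1}H_kz^{-k}=-\frac{(\xi+\psi)z-\psi}{P_\lambda(z)}.$$
Partial fractions and $P_\lambda(\zeta)=0$ give $H_k=\mathrm{Re}(A\zeta^{k-1})$, where
$$|A|=\frac{|(\xi+\psi)\zeta-\psi|}{\mathrm{Im}\,\zeta}=\frac{|\zeta-1|\,|\zeta-\beta|}{\lambda\,\mathrm{Im}\,\zeta}\ge\frac{|\zeta-1|}\lambda=\frac{\sqrt\Omega}\lambda. \tag{18}$$

Let $\sigma_k$ be $x_k$ minus the snapshot in use at iteration $k$, and let $T=\sum_k\mathbb E\sigma_k^2$. A fraction $p$ of the components have curvature $L$ on this coordinate, and the rest have curvature zero. The sampling identity of Section 3 therefore gives
$$\mathbb Ee_k^2=\delta L^2p(1-p)\,\mathbb E\sigma_k^2\ge\frac{L^2p}{4b}\,\mathbb E\sigma_k^2. \tag{19}$$
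The $e_j$ are martingale differences, also conditionally on all refresh times. Thus
$$\sum_k\mathbb Ex_k^2\ge\Big(\sum_kH_k^2\Big)\sum_j\mathbb Ee_j^2.$$
The left side is finite by the rate assumption, so $T<\infty$.

*Step 4: the snapshot cannot follow the oscillation.* Call $k$ *good* if no refresh occurs between iterations $k$ and $k+2q$, and let $\chi_k$ be the probability of this event. Since $m\ge4q$, under either refresh rule $\chi_1>0$ and any $4q$ consecutive values of $\chi_k$ sum to at least $2q$.

For good $k$,
$$Y_k:=(x_{k+q}-x_k)^2+(x_{k+2q}-x_{k+q})^2\le2\sigma_k^2+4\sigma_{k+q}^2+2\sigma_{k+2q}^2.$$
Hence $\sum_k\mathbb E[\mathbf 1_{\{k\text{ good}\}}Y_k]\le8T$.

For a lower bound, condition on the refresh times and expand $Y_k$ by orthogonality. Keep only the noiseless term and the terms with $j<k$. These $e_j$ are independent of the event that $k$ is good. Lemma 5 then gives
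$$8T\ge Y_*+0.3\,|A|^2\sum_j\mathbb Ee_j^2\sum_{k>j}\chi_k\,r^{2(k-j-1+q)},$$
where $Y_*=0.3\,\chi_1|A'|^2r^{2q}>0$.

Split the inner sum into blocks of length $4q$. By (17), it is at least
$$\frac{2q\,r^{10q}}{1-r^{8q}}\ge\frac{2q(1-5q\Gamma)}{4q\Gamma}\ge\frac{0.45}\Gamma.$$
Combining this with (18), (19) and (16), we obtain
$$8T\ge Y_*+\frac{0.135\,a}{4b\,\Gamma}\,T\ge Y_*+\frac T{60c}.$$
This is impossible, since $T<\infty$, $Y_*>0$ and $1/(60c)>8$. ∎

*Proof of Theorem 3.* The upper bounds follow from Theorem 2 with the parameters of Corollary 1. The classical method is itself a one-momentum method, and the term $n$ is dominated by the others because $\kappa\ge n\ge b$.

For the lower bounds, Lemma 4(a) gives $\rho\le2/\sqrt\kappa$. So the cost is at least $b\sqrt\kappa/2$, which settles the case $b>n/2$.

Let $b\le n/2$. If $\kappa\rho\le Cb$, the cost is at least $\kappa/C$. Otherwise the second alternative of Lemma 4(b) holds. Since $b+n/m\ge n/M$, the cost is at least $(n/M)\sqrt{\kappa/a}$.

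(i) Take $t=4$. Then $a\le2C\sqrt b/M$, and the cost is $\Omega\big(n\sqrt\kappa/(b^{1/4}\sqrt M)\big)$. This is $\Omega(b^{1/4}\sqrt{n\kappa})$ because $M\le n/b$.

(ii) Take $t=a$. Then $a\le C^2b/M^2$, and the cost is at least $n\sqrt{\kappa/b}/C$.

(iii) Take $t=a/b$. Then $a\le C^2/M^2$, and the cost is at least $n\sqrt\kappa/C$. ∎

## 6 Conclusion

The iteration proposed in [1] reaches the optimal finite-sum complexity once its two step sizes are untied and its momentum is kept across snapshots. Pulling the iterates toward the snapshot is unnecessary at every batch size. For ill-conditioned problems, however, a single momentum vector yields a mini-batch speed-up of exactly order $b^{3/4}$, and a second vector makes it linear.

The lower bounds concern mean-square convergence with constant parameters. They do not cover time-varying schedules or restarts, and we have not proved a matching lower bound for Theorem 1.

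---

# Supplementary Materials

## A Proof of Lemma 1

For $\phi=1$ we have $y_k=(1-\theta_k)w_k+\theta_ku_k^+$.

(a) Put $z_k=u_k^+=u_{k+1}$. Then
$$z_k-y_k=(1-\theta_k)(z_k-w_k),\qquad z_k-w_{k+1}=(1-\gamma\theta_k)(z_k-w_k),$$
and $z_k-x_{k+1}=(1-\theta_{k+1})(z_k-w_{k+1})$. Hence $z_k-x_{k+1}=(1-\tau_k)(z_k-y_k)$, which is the first equation of (1). The other two equations and the initial step are immediate.

(b) Put $d_k=y_k-w_k$ and $d_0=0$. Then
$$w_{k+1}-y_k=-(1-\gamma)d_k,\qquad u_{k+1}-y_k=(1-\nu)(1/\theta-1)d_k.$$
It follows that
$$x_{k+1}-y_k=(1-\theta)(\gamma-\nu)d_k=(\gamma-\tau)d_k,\qquad d_{k+1}=(1-\tau)d_k-\eta v_{k+1}.$$
Define $z_k=y_k+\frac{\gamma-\tau}\tau d_k$. Substitution gives $x_{k+1}=(1-\tau)y_k+\tau z_k$ and $z_{k+1}=z_k-(\gamma\eta/\tau)v_{k+1}$. ∎

## B Proof of Lemma 3

Condition on the past and drop the index $k$ from $x,y,u,v,\theta$. Smoothness and unbiasedness give
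$$\mathbb Ef(y)\le f(x)-\eta\|\nabla f(x)\|^2+\frac{L\eta^2}2\mathbb E\|v\|^2,$$
$$\frac{\theta^2}{2\eta}\mathbb E\|u^+-x_*\|^2=\frac{\theta^2}{2\eta}\|u-x_*\|^2-\theta\langle\nabla f(x),u-x_*\rangle+\frac\eta2\mathbb E\|v\|^2.$$
Add these relations. Since $\|\nabla f(x)\|^2=\mathbb E\|v\|^2-\mathbb E\|v-\nabla f(x)\|^2$, the terms in $\|\nabla f(x)\|^2$ and $\mathbb E\|v\|^2$ sum to
$$\eta\,\mathbb E\|v-\nabla f(x)\|^2-\frac{1-\eta L}{2\eta}\mathbb E\|y-x\|^2\le N_k-\frac L2\mathbb E\|y-x\|^2,$$
by (5) and $\eta L\le\frac12$.

Let $\bar y=(1-\phi)y_{k-1}+\phi w_k$. Then $-\theta(u-x_*)=\theta(x_*-x)+(1-\theta)(\bar y-x)$. The affine function
$$\Lambda(\cdot)=f(x)-f(x_*)+\langle\nabla f(x),\cdot-x\rangle$$
satisfies $\Lambda(x_*)\le0$, $\Lambda(y_{k-1})\le g_{k-1}$ and $\Lambda(w_k)=\Delta_k-S_k$. Using $\theta\le\frac12$, we get
$$\begin{aligned}f(x)-f(x_*)-\theta\langle\nabla f(x),u-x_*\rangle&=\theta\Lambda(x_*)+(1-\theta)\Lambda(\bar y)\\&\le(1-\theta)\big((1-\phi)g_{k-1}+\phi\Delta_k\big)-\frac\phi2S_k.\end{aligned}$$
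Finally, $\frac\phi2S_k+\frac L2\|y-x\|^2\ge B_k$. Taking total expectations finishes the proof. ∎

## C Proof of Lemma 5

Write $A\zeta^{k-1}(\zeta^q-1)=V\mathrm e^{\mathrm i\varphi}$ with $V\ge0$. The two differences equal $V\cos\varphi$ and $Vr^q\cos(\varphi+q\omega)$. The sum of their squares is at least
$$V^2r^{2q}\big(1+\cos(2\varphi+q\omega)\cos q\omega\big)\ge V^2r^{2q}(1-\cos1).$$
The distance from $1$ to the line through $0$ and $\zeta^q$ is $\sin q\omega\ge\sin1$. Hence $V\ge|A|r^{k-1}\sin1$. The claim follows from $(1-\cos1)\sin^21>0.3$. ∎
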